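\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear]{natbib}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gs}{g_{syn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE Differential Covariance: A Short Proof that\\[4pt] Common Input Cancels}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Two neurons that share an input are correlated even when no synapse joins them.
\citet{lin2017} stated that, in weakly coupled networks of passive neurons, differential covariance lowers the relative strength of this false connection from first to second order in the coupling.
We prove this with one matrix multiplication and one scalar inequality.
Common input enters through a symmetric matrix, and differential covariance is an antisymmetric part, so that matrix cancels exactly.
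The proof uses no induction and no series. It allows loops and gives explicit error bounds that do not depend on the number of neurons.
It also corrects one of the original estimates: the third-order bound claimed for every unconnected pair fails for the two ends of a three-neuron chain. We determine exactly when that bound holds.

\section{Introduction}
\label{sec_intro}

Correlations between neural signals are often read as evidence of synaptic connections, and shared input is a basic obstacle to this reading.
\citet{lin2017} proposed to use instead the covariance between the derivative of one voltage and another voltage, an idea developed further by \citet{chen2022}.
The main theoretical result of \citet[Theorems 1--5]{lin2017} is that this differential covariance weakens the false connections caused by shared input.
Their argument adds neurons one at a time, traces antecedents back through a loop-free network, and then estimates six kinds of sums.

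Matrix descriptions of the same model are well developed.
Differential covariance is the antisymmetric part of the drift matrix times the covariance \citep{casti2023}, a quantity that measures irreversibility in statistical physics \citep{kwon2005,godreche2019}.
The covariance has a power series indexed by pairs of walks \citep{barnett2009,schwarze2021,hansen2024}.
\citet{lunsmann2017} used its first terms to separate connected from unconnected pairs under weak diffusive coupling, and \citet{schwarze2022} used related series to correct lagged correlations for confounding.
We know of no other published proof of the theorem, but one can be assembled from these results by deriving the series, antisymmetrizing it term by term, and bounding its tail.

Here we show that the equation for the covariance does not have to be solved, even as a series.
Multiplying it once by the connection matrix isolates the covariance of the synaptic inputs, which then cancels by symmetry.
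This manipulation is classical. The resulting identity is a rearrangement of the equation for the antisymmetric part in \citet{kwon2005}, and it belongs to the family of power identities of \citet{jameson1968}.
Our contribution is to observe that it reduces the whole theorem to a one-line bound.

One estimate, Theorem 4 of \citet{lin2017}, is false as printed, because it also covers pairs joined by a path of two synapses.
We give a counterexample and supply the missing term. The other estimates hold as stated, and so does the conclusion about shared input.

Section~\ref{sec_methods} sets up the model, section~\ref{sec_results} describes the results, and section~\ref{sec_discussion} discusses their scope. The proofs are in appendix~\ref{app}.

\section{Methods}
\label{sec_methods}

\subsection{Passive neuron model}

We use the model of \citet{lin2017}. The vector $V$ of membrane voltages obeys
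\begin{equation}
C\,dV=(W-aI)V\,dt+dB .
\end{equation}
Here $a=-g_l>0$ is the leak, $W_{ik}=g_{k\to i}$ is the conductance of the synapse from neuron $k$ to neuron $i$, and $B$ is a vector of independent standard Brownian motions. Conductances may have either sign.
We set $C=1$. Any other value divides the covariance by $C$ and the differential covariance by $C^2$, which changes none of the orders or ratios below.

Let $\gs=\max_{i,k}|W_{ik}|$, and suppose each neuron receives at most $d$ synapses. Put
\begin{equation}
\eps=\frac{\gs}{a},\qquad
\rho=\frac1a\max_i\sum_k|W_{ik}|\le d\eps .
\end{equation}
Weak coupling means that $\eps$ is small.
Throughout, $A=W-aI$ is stable, meaning that its eigenvalues have negative real parts.
This is automatic if $\rho<1$, since the eigenvalues of $W$ have modulus at most $a\rho$. It is also automatic if there are no loops, since $W$ is then nilpotent.

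\subsection{Covariance and differential covariance}

We work in the stationary state $V(t)=\int_{-\infty}^t e^{A(t-u)}\,dB(u)$ and define
\begin{equation}
\Sigma=\Cov[V(t),V(t)],\qquad
\Delta=\lim_{h\downarrow0}\Cov\Big[\frac{V(t+h)-V(t-h)}{2h},\,V(t)\Big].
\end{equation}
We need two standard equations \citep[see][]{godreche2019,casti2023}:
\begin{align}
2a\Sigma&=I+W\Sigma+\Sigma W^T, \label{lyap}\\
2\Delta&=W\Sigma-\Sigma W^T. \label{skew}
\end{align}
For completeness we recall their derivation.
The It\^o isometry gives $\Sigma=\int_0^\infty e^{Au}e^{A^Tu}\,du$. Integrating the derivative of the integrand gives $A\Sigma+\Sigma A^T=-I$, which is Eq.~\ref{lyap}.
The noise after time $t$ is independent of $V(t)$, so $\Cov[V(t+h),V(t)]=e^{Ah}\Sigma$ for $h>0$. By stationarity, $\Delta$ is the limit of $(e^{Ah}\Sigma-\Sigma e^{A^Th})/(2h)$, which gives Eq.~\ref{skew}.

In their derivations, \citet{lin2017} replace $dV/dt$ by the drift $AV$.
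This gives $A\Sigma=\Delta-I/2$, which agrees with $\Delta$ for every pair of distinct neurons.

\section{Results}
\label{sec_results}

\subsection{Two sources of false connections}

Distinct neurons $i$ and $j$ are \emph{unconnected} if $W_{ij}=W_{ji}=0$. Define
\begin{equation}
s_{ij}=(WW^T)_{ij}=\sum_k g_{k\to i}\,g_{k\to j},\qquad
c_{ij}=(W^2)_{ij}=\sum_k g_{j\to k}\,g_{k\to i}.
\end{equation}
The sum $s_{ij}$ measures shared input, the source of what \citet{lin2017} call type 1 false connections.
The sum $c_{ij}$ measures two-step paths $j\to k\to i$, the source of their type 2 false connections.

\subsection{Shared input drops out of differential covariance}

Theorem 1 in appendix~\ref{app_main} shows that, for all $i\ne j$,
\begin{align}
a\Sigma_{ij}&=\frac{W_{ij}+W_{ji}}{4a}+\frac{c_{ij}+c_{ji}}{8a^2}+\frac{s_{ij}}{4a^2}+r_{ij}, \label{expS}\\
\Delta_{ij}&=\frac{W_{ij}-W_{ji}}{4a}+\frac{c_{ij}-c_{ji}}{8a^2}+r'_{ij}, \label{expD}
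\end{align}
with remainders $r_{ij}$ and $r'_{ij}$ that are $O(\eps^3)$.
A one-way synapse has the same leading strength in both lines, while the type 1 term appears only in the first.
Relative to a true connection, a type 1 false connection therefore falls from order $\eps$ to $O(\eps^2)$ (Theorem 2).
The first term of Eq.~\ref{expD} also distinguishes sources from sinks (Theorem 3).

\subsection{Two-step paths remain}

Theorem 4 of \citet{lin2017} asserts that $\Delta_{ij}=O(\eps^3)$ for every unconnected pair.
In the chain $1\to2\to3$ with equal conductances, however, $\Delta_{31}=\eps^2/8$ exactly (appendix~\ref{app_three}).
The original proof assumes that a neuron $k$ which projects to $j$ but not to $i$ has no connection with $i$. This overlooks the case $i\to k$.

By Eq.~\ref{expD}, for a fixed pattern $W/\gs$ and $\eps\to0$, an unconnected pair satisfies the third-order bound if and only if $c_{ij}=c_{ji}$.
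The exceptions are therefore type 2 false connections. This agrees with the simulations of \citet{lin2017}, where such connections survive in $\Delta$ and are treated by a separate step.

\section{Discussion}
\label{sec_discussion}

\subsection{Generality of the argument}

The cancellation in Lemma 1 comes before any approximation, so it holds in every stable network, however strong the coupling.
For example, if no two-step path ends at $i$ or at $j$, then $\Delta_{ij}=(W_{ij}-W_{ji})/(4a)$ exactly, whatever inputs the two neurons share.
Weak coupling is needed only to say that $\Sigma$ is close to its uncoupled value $I/(2a)$.
That bound, Lemma 2, replaces the induction in the original proof and makes its assumption of no loops unnecessary.

\subsection{Caveats}

Like the original theorem, these results concern population covariances of linear neurons with equal leaks and independent noise of equal strength.
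They do not address sampling error, spiking dynamics, or the partial covariance and sparse latent steps of the full method.

\section*{Appendix}
\appendix
\section{Derivations}
\label{app}

We first compare two small networks and then treat the general case. Only Eqs.~\ref{lyap} and \ref{skew} are used.

\subsection{Two 3-neuron networks}
\label{app_three}

Let neuron 1 receive no synapse, let neuron 2 receive only the synapse $1\to2$, and let all synapses have conductance $g$.
Eq.~\ref{lyap} gives $\Sigma_{11}=1/(2a)$ and $\Sigma_{21}=g/(4a^2)$.

In the fork $2\leftarrow1\to3$, the example of \citet{lin2017}, we have $\Sigma_{31}=\Sigma_{21}$, so
\begin{equation}
\Sigma_{32}=\frac{g\Sigma_{21}+g\Sigma_{31}}{2a}=\frac{g^2}{4a^3},\qquad
\Delta_{32}=\frac{g\Sigma_{21}-g\Sigma_{31}}{2}=0 .
\end{equation}
In the chain $1\to2\to3$, neurons 1 and 3 are unconnected, but
\begin{equation}
\Delta_{31}=\frac{g\Sigma_{21}}{2}=\frac{g^2}{8a^2}.
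\end{equation}
For small $g/a$ the chain meets every hypothesis of their Theorem 4, so it is a counterexample to that statement.

\subsection{Differential covariance weakens type 1 false connections}
\label{app_main}

\paragraph{Lemma 1}
In every stable network,
\begin{align}
4a^2\Sigma-2aI&=(W+W^T)+\big(W^2\Sigma+\Sigma(W^T)^2\big)+2\,W\Sigma W^T, \label{idS}\\
4a\Delta&=(W-W^T)+\big(W^2\Sigma-\Sigma(W^T)^2\big). \label{idD}
\end{align}

\paragraph{Proof}
Multiply Eq.~\ref{lyap} on the left by $W$:
\begin{equation}
2a\,W\Sigma=W+W^2\Sigma+W\Sigma W^T. \label{key}
\end{equation}
The last term, the covariance of the synaptic inputs $WV$, is symmetric.
Adding Eq.~\ref{key} to its transpose and using Eq.~\ref{lyap} gives Eq.~\ref{idS}.
Subtracting the transpose and using Eq.~\ref{skew} gives Eq.~\ref{idD}. \done

\medskip
Write $\|X\|=\max_{i,j}|X_{ij}|$. By the definition of $\rho$, every matrix $X$ satisfies
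\begin{equation}
\|WX\|\le a\rho\|X\|,\qquad \|XW^T\|\le a\rho\|X\|. \label{norm}
\end{equation}

\paragraph{Lemma 2}
If $\rho<1$, then $E=2a\Sigma-I$ satisfies $\|E\|\le\rho/(1-\rho)$.

\paragraph{Proof}
By Eqs.~\ref{lyap} and \ref{norm}, $\|E\|\le2a\rho\|\Sigma\|=\rho\|I+E\|\le\rho+\rho\|E\|$. \done

\paragraph{Theorem 1}
If $\rho<1$, then Eqs.~\ref{expS} and \ref{expD} hold for all $i\ne j$, with
\begin{equation}
|r_{ij}|\le\frac{\rho^3}{2(1-\rho)},\qquad |r'_{ij}|\le\frac{\rho^3}{4(1-\rho)}.
\end{equation}

\paragraph{Proof}
Put $\Sigma=(I+E)/(2a)$ in the right-hand sides of Lemma 1 and divide by $4a$.
The terms without $E$ are the explicit terms of Eqs.~\ref{expS} and \ref{expD}. The rest are
\begin{equation}
r=\frac{W^2E+E(W^T)^2+2WEW^T}{8a^2},\qquad r'=\frac{W^2E-E(W^T)^2}{8a^2}.
\end{equation}
By Eq.~\ref{norm} and Lemma 2, each of $W^2E$, $E(W^T)^2$ and $WEW^T$ has norm at most $a^2\rho^3/(1-\rho)$. \done

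\medskip
The theorem of \citet{lin2017}, with its fourth estimate corrected, can now be read off.
To compare false connections with true ones, fix $\eta>0$. Call $p\to q$ a \emph{reference synapse} if $W_{pq}=0$ and its conductance $g=W_{qp}$ satisfies $|g|\ge\eta\gs$.
In a loop-free network the strongest synapse qualifies with $\eta=1$, and for a fixed loop-free pattern every synapse qualifies with some $\eta$.

\paragraph{Theorem 2}
As $\eps\to0$, every variance $\Sigma_{ii}$ is $O(1/a)$, and the following hold for $i\ne j$.
The implied constants depend only on $d$, and in (e) also on $\eta$.
\begin{itemize}
\item[(a)] For a connected pair, $\Sigma_{ij}=O(\gs/a^2)$.
\item[(b)] For an unconnected pair, $\Sigma_{ij}=O(\gs^2/a^3)$.
\item[(c)] For a connected pair, $\Delta_{ij}=O(\gs/a)$.
\item[(d)] For an unconnected pair, $\Delta_{ij}=(c_{ij}-c_{ji})/(8a^2)+O(\gs^3/a^3)$.
In particular, $\Delta_{ij}=O(\gs^3/a^3)$ if no two-step path leads from one neuron to the other.
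\item[(e)] For an unconnected pair and a reference synapse $p\to q$ of conductance $g$,
\begin{equation}
\frac{\Sigma_{ij}}{\Sigma_{qp}}=\frac{s_{ij}}{ag}+\frac{c_{ij}+c_{ji}}{2ag}+O(\eps^2),\qquad
\frac{\Delta_{ij}}{\Delta_{qp}}=\frac{c_{ij}-c_{ji}}{2ag}+O(\eps^2).
\label{ratio}
\end{equation}
Thus the first-order type 1 term $s_{ij}/(ag)$ is removed for every unconnected pair.
If no two-step path leads from one neuron to the other, the relative strength of the false connection is $s_{ij}/(ag)+O(\eps^2)$ in the covariance and $O(\eps^2)$ in the differential covariance.
\end{itemize}

\paragraph{Proof}
Take $d\eps\le1/2$, so that $\rho\le1/2$. Lemma 2 gives $\Sigma_{ii}\le1/a$.
In Eqs.~\ref{expS} and \ref{expD}, the first terms are at most $\eps/2$ in absolute value and vanish for an unconnected pair.
The terms in $c$ and $s$ are $O(\eps^2)$, because these sums are at most $d\gs^2$ in absolute value.
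The remainders are at most $d^3\eps^3$ by Theorem 1. This proves (a)--(d).
For a reference synapse, the same equations show that $a\Sigma_{qp}$ and $\Delta_{qp}$ are both of the form $\frac{g}{4a}(1+O(\eps))$. Dividing by them gives (e). \done

\medskip
The third order in (d) cannot be improved.
Add a path $1\to4\to3$ to the fork of appendix~\ref{app_three}, with all conductances equal to $g$.
Neurons 2 and 3 still share an input, and no path leads from one to the other.
The only nonzero entry of $W^2$ is $c_{31}=g^2$, so Eq.~\ref{idD} gives $\Delta_{32}=g^2\Sigma_{12}/(4a)=g^3/(16a^3)$.

\subsection{The sign of differential covariance gives directionality}

\paragraph{Theorem 3}
Let $\rho<1$, and let $p\to q$ be a synapse of conductance $g$ with $W_{pq}=0$ and $|g|>a\rho^2/(1-\rho)$.
Then $\Delta_{qp}$ has the sign of $g$, and $\Delta_{pq}$ has the opposite sign.
For small $\eps$ this applies to every reference synapse.

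\paragraph{Proof}
Lemma 2 gives $2a\|\Sigma\|\le1/(1-\rho)$. By Eqs.~\ref{idD} and \ref{norm},
\begin{equation}
|4a\Delta_{qp}-g|\le2a^2\rho^2\|\Sigma\|\le\frac{a\rho^2}{1-\rho}<|g|,
\end{equation}
and $\Delta_{pq}=-\Delta_{qp}$ by Eq.~\ref{skew}.
For a reference synapse, $|g|\ge\eta a\eps$, whereas the threshold is $O(a\eps^2)$. \done

\medskip
This recovers Theorem 6 and Corollary 1 of \citet{lin2017}, with the signs given in their proofs and main text. (The printed statement of their Theorem 6 has the inequalities reversed.)
Some lower bound on $|g|$ is necessary. If a synapse $1\to3$ of conductance $u$ is added to the chain of appendix~\ref{app_three}, Eq.~\ref{idD} gives $4a\Delta_{31}=u+g^2/(2a)$, which is positive for small negative $u$.

\end{document}
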